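# Optimal stabilization rates under the Łojasiewicz inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functional $\int_0^\infty \frac12|\dot\Phi|^2+Q(\Phi)\,dt$ on the torus $\mathbb T^n$ is considered. The potential $Q\ge0$ is bounded below by a multiple of $D^N$, where $D$ is the distance to its zero set. In their work on rotor balancing, Gnuffi, Pighin and Sakamoto proved the estimate $D(\Phi(t))\le C\,D(\Phi(0))^\alpha t^{-\beta}$, uniformly over optimal trajectories, with $\alpha=\beta=1/N^2$. We determine how far it can be improved when $n\ge4$ and $N\ge4$. The estimate holds for all real analytic $Q$ if and only if $\alpha+\min\{N-3,3\}\,\beta\le 6/(N+2)$. For $C^\infty$ potentials the coefficient of $\beta$ becomes $\min\{N-3,N/2\}$, and the case of equality is left open when $N>6$ and $\beta>0$. For $N>4$, the lower bounds come from explicit potentials whose optimal trajectories stay near the zero set for a long time and then move much farther from it. For analytic $Q$, the error of their value iteration algorithm after $i$ steps is shown to be $O(i^{-\max\{3/(N-3),1\}})$, and this exponent is optimal for the class.

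## 1. Introduction

Optimal trajectories on an infinite horizon tend to settle near the optima of the steady problem. When these optima are degenerate or not isolated, linearization no longer gives the speed of convergence. Gnuffi, Pighin and Sakamoto [4] met this difficulty in the control of an imbalanced rotor. They placed their problem in the general class

$$K(\Phi)=\int_0^\infty \tfrac12|\dot\Phi|^2+Q(\Phi)\,dt,\qquad \Phi:[0,\infty)\to\mathbb T^n,$$

where $Q\ge0$ is real analytic with nonempty zero set $\mathscr Z$. Their tool was the Łojasiewicz inequality

$$Q\ge d\,D^N,\qquad D:=\operatorname{dist}(\cdot,\mathscr Z),\quad d>0. \tag{$\mathrm L_N$}$$

For $\alpha,\beta\ge0$, we say that $Q$ *satisfies $E(\alpha,\beta)$* if there is a constant $C$ such that

$$D(\Phi(t))\le C\,D(\Phi(0))^{\alpha}\,t^{-\beta}$$

for all optimal trajectories $\Phi$ and all $t>0$. For $N\ge2$, [4, Lemma 3.2] gives $E(1/N,0)$ and $E(1/N^2,1/N^2)$. In [4, Proposition 7], the second estimate is used to bound the error of value iteration after $i$ steps by $O(i^{-1/N^2})$.

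There is a large literature on related rates. Turnpike estimates are surveyed in [9], and a polynomial turnpike for infinite-dimensional linear systems is proved in [13]. The rate $1/t$ for the Lax–Oleinik semigroup near hyperbolic periodic orbits is studied in [10, 2]. One-dimensional degenerate wells give slow convergence in the vanishing discount problem [7]. For convex potentials of the form $\frac12|\nabla\psi|^2$, the distance between two finite-cost extremals is nonincreasing [1]. To our knowledge, the best exponents that follow from $(\mathrm L_N)$ have not been determined.

In the present work we find them for $n\ge4$ and $N\ge4$. For $N<4$, analytic potentials give exponential decay (Remark 1).

| Exponent | In [4] | Analytic, $4\le N\le6$ | Analytic, $N\ge6$ | $C^\infty$, $N>6$ |
|---|---|---|---|---|
| $\alpha$, with $\beta=0$ | $\frac1N$ | $\frac6{N+2}$ | $\frac6{N+2}$ | $\frac6{N+2}$ |
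| $\beta$, with $\alpha=0$ | $\frac1{N^2}$ | $\frac6{(N-3)(N+2)}$ | $\frac2{N+2}$ | $\frac{12}{N(N+2)}$ |
| $\alpha=\beta$ | $\frac1{N^2}$ | $\frac6{N^2-4}$ | $\frac3{2(N+2)}$ | $\frac{12}{(N+2)^2}$ |
| value iteration | $\frac1{N^2}$ | $\frac3{N-3}$ | $1$ | not studied |

*Table 1. Optimal exponents for $n\ge4$. The entries $\frac{12}{N(N+2)}$ and $\frac{12}{(N+2)^2}$ are suprema.*

The model $Q=D^N$ suggests $E(1,0)$ and $E(0,2/(N-2))$. Both can fail for every $N>4$, even when $Q$ is a trigonometric polynomial and $\mathscr Z$ is a union of four flat tori. The table also shows that the decay exponent $1/N^2$ of [4] has the right order in $N$ for smooth potentials, whereas analyticity gives the order $1/N$.

Several classical ideas are used. We measure costs in the Jacobi metric, as in [6, 12]. We study the convexity of the distance to an equilibrium, as in the Lagrange–Jacobi identity and in [1]. The analytic case uses the gradient inequality of [5]. The smooth case uses Yomdin's method of polynomial approximation [11]; related Sard-type arguments appear in [3, 8].

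Section 2 fixes the setting. In Section 3 we state the main results, prove the upper bounds and construct the examples. Section 4 treats value iteration, and Section 5 lists the remaining questions. Two proofs are deferred to the Appendix.

## 2. The model

The torus $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$ carries the flat metric. Throughout, $Q:\mathbb T^n\to[0,\infty)$ is of class $C^\infty$, has nonempty zero set and satisfies $(\mathrm L_N)$. We write $K_T$ for the cost on $[0,T]$ and set

$$V(\theta):=\inf\{K(\Phi):\ \Phi\in H^1_{loc},\ \Phi(0)=\theta\}.$$

By [4, Propositions 3 and 4], whose proofs use only the smoothness of $Q$, the infimum is attained. Every optimal trajectory is smooth and satisfies

$$\ddot\Phi=\nabla Q(\Phi),\qquad |\dot\Phi|^2=2Q(\Phi).$$

Tails of optimal trajectories are optimal. Hence

$$v(t):=V(\Phi(t))=\int_t^\infty|\dot\Phi|^2,\qquad \dot v=-2Q(\Phi). \tag{1}$$

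Positive constants $c,C$ may depend on $Q$ and on the exponents. They never depend on the trajectory or on time.

**Lemma 2.1.**

1. *For every $\eta>0$, a curve $\Gamma$ of finite length $|\Gamma|$ can be traversed in time at most $|\Gamma|/\eta$, at cost at most $\int_\Gamma\sqrt{2Q}+\eta|\Gamma|/2$. In particular, the values of $V$ at its endpoints differ by at most $\int_\Gamma\sqrt{2Q}$.*
2. *Let $h$ be 1-Lipschitz. If $h$ varies by $w$ along a piece of a path on which $\sqrt Q\ge\mu$, then that piece costs at least $\mu w$.*
3. *$V\ge c\,D^{(N+2)/2}$.*

*Proof.* For (1), move with speed $\sqrt{2Q}+\eta$. The other two statements follow from $\frac12|\dot\Phi|^2+Q\ge\sqrt{2Q}\,|\dot\Phi|$. For (3), the right-hand side is at least $\sqrt{2d}\,D^{N/2}|\frac{d}{dt}D(\Phi)|$, and $\liminf_{t\to\infty}D(\Phi(t))=0$ on every path of finite cost. ∎

## 3. The control problem

### 3.1. Statement of the main results

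For real $N\ge4$, set

$$\sigma:=\frac6{N+2},\qquad \lambda:=\min\{N-3,\,3\}.$$

**Proposition 1** (analytic potentials). *Let $N\ge4$ and $\alpha,\beta\ge0$.*

1. *If $\alpha+\lambda\beta\le\sigma$, then, in every dimension, every real analytic $Q$ with $(\mathrm L_N)$ satisfies $E(\alpha,\beta)$.*
2. *If $\alpha+\lambda\beta>\sigma$ and $n\ge4$, there is a trigonometric polynomial $Q$ with $(\mathrm L_N)$ for which $E(\alpha,\beta)$ fails.*

**Proposition 2** (smooth potentials). *Let $N\ge4$ and $\alpha,\beta\ge0$.*

1. *If $N\le6$, Proposition 1(1) holds for all $C^\infty$ potentials with $(\mathrm L_N)$.*
2. *If $N>6$, every $C^\infty$ potential with $(\mathrm L_N)$ satisfies $E(\sigma,0)$. It also satisfies $E(\alpha,\beta)$ whenever $\alpha+\frac N2\beta<\sigma$.*
3. *If $N>6$ and $n\ge4$, there is a $C^\infty$ potential with $(\mathrm L_N)$ for which $E(\alpha,\beta)$ fails whenever $\alpha+\frac N2\beta>\sigma$.*

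As in [4], these estimates are uniform in the initial datum. The lower bounds use sequences of initial data. They concern the general class of [4, §3.3], not the particular potential of the rotor.

### 3.2. General results

We regard $Q$ and $V$ as periodic functions on $\mathbb R^n$.

**Lemma 3.1.** *There is $C_0>0$ such that, for all $\bar\theta\in\mathscr Z$ and $w\in\mathbb R^n$,*

$$w\cdot\nabla Q(\bar\theta+w)\ge Q(\bar\theta+w)-C_0|w|^4, \tag{2}$$

$$V(\bar\theta+w)\le|w|\sqrt{2Q(\bar\theta+w)+C_0|w|^4}. \tag{3}$$

*Proof.* Put $f(u)=Q(\bar\theta+uw)$. Since $f(0)=f'(0)=0$, Taylor's formula gives numbers $A_2,A_3$ such that, up to errors $O(|w|^4)$,

$$f(1)=A_2+A_3,\qquad f'(1)=2A_2+3A_3,\qquad f(2)=4A_2+8A_3.$$

Thus $f'(1)=f(1)+\frac14f(2)+O(|w|^4)$. As $f(2)\ge0$, this proves (2).

Applied to $uw$, inequality (2) gives $f'(u)\ge-C_0u^3|w|^4$ for $u>0$. Hence $f\le f(1)+C_0|w|^4/4$ on $[0,1]$. Lemma 2.1(1) on the segment yields (3). ∎

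**Lemma 3.2.** *If $N\ge4$, then $Q$ satisfies $E(\sigma,0)$.*

*Proof.* Let $\epsilon=D(\Phi(0))$. If $\epsilon=0$, the trajectory is constant. Otherwise, lift it to $\mathbb R^n$, place the origin at a zero nearest to $\Phi(0)$, and put $R=|\Phi|$. Since $\sigma\le1$ and $\epsilon$ is bounded, the estimate holds as long as $R\le27\epsilon$. Suppose that $R$ reaches $27\epsilon$, and let $t_2$ be the first such time.

*Step 1.* **At some time in $[0,t_2]$, $Q(\Phi)\le2C_0R^4$.**

Suppose not. Let $t_0$ be the last time before $t_2$ with $R=\epsilon$. Let $t_1$ be the first time after $t_0$ with $R=2\epsilon$. On $[t_0,t_2]$, (2) and (3) give

$$R\ddot R=|\dot\Phi|^2-\dot R^2+\Phi\cdot\nabla Q(\Phi)\ge\tfrac12Q(\Phi)=\tfrac14|\dot\Phi|^2,\qquad v\le\tfrac32R\,|\dot\Phi|.$$

Therefore $|\dot\Phi|\ge v(t_1)/(3\epsilon)$ on $[t_0,t_1]$, and the path has length at least $\epsilon$ on this interval. Since $\dot R(t_0)\ge0$,

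$$\dot R(t_1)\ge\frac1{8\epsilon}\int_{t_0}^{t_1}|\dot\Phi|^2\ge\frac{v(t_1)}{24\epsilon}.$$

The function $\dot R$ is increasing on $[t_1,t_2]$, so

$$v(t_1)\ge\int_{t_1}^{t_2}\dot R^2\ge25\epsilon\,\dot R(t_1)\ge\tfrac{25}{24}v(t_1).$$

This is impossible, because $v(t_1)>0$.

*Step 2.* **Conclusion.**

At the time found in Step 1, (3) gives $v\le C\epsilon^3$. Since $v$ is nonincreasing, Lemma 2.1(3) gives $D(\Phi(t))\le C\epsilon^{6/(N+2)}$ for all $t\ge t_2$. ∎

**Lemma 3.3.** *Let $N\ge4$.*

1. *$V\le CQ^{3/N}$.*
2. *If $Q$ is analytic, then $V\le CQ^p$ for some $p\in(\frac12,1)$ with $p/(1-p)\ge3/\lambda$.*
3. *If $V\le CQ^p$ with $0<p<1$, then $v(t)\le Ct^{-p/(1-p)}$.*

*Proof.* For (1), apply (3) at a nearest zero, and use $D\le CQ^{1/N}$ and $Q\le CQ^{4/N}$.

For (2), the Łojasiewicz gradient inequality [5] and compactness give $q_0>0$ and $\eta\in(0,\frac12)$ such that $|\nabla Q|\ge cQ^{1-\eta}$ on $\{Q\le q_0\}$. Consider the gradient descent of $Q$ from a point $\theta$ of this set. Along it, $-\frac d{dt}Q^\eta\ge c|\nabla Q|$. So the descent curve has length at most $CQ(\theta)^\eta$, and it ends at a critical point, which must lie in $\mathscr Z$. On this curve $Q\le Q(\theta)$, whence $V(\theta)\le CQ(\theta)^{1/2+\eta}$. The same bound holds on $\{Q>q_0\}$ because $V$ is bounded. Take $p=\max\{3/N,\frac12+\eta\}$.

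For (3), integrate $\dot v\le-cv^{1/p}$, which follows from (1). ∎

For smooth potentials with $N>6$, Lemma 3.3(1) does not give the best rate. The following improvement is proved in the Appendix.

**Lemma 3.4.** *If $N\ge4$ and $\lambda'>N/2$, then $v(t)\le Ct^{-3/\lambda'}$.*

**Remark 1.** Suppose that $Q$ is analytic and $N<4$. Near a zero, the splitting lemma gives analytic coordinates in which $Q=|u|^2+g(w)$, where $g\ge0$ has zero 2-jet. Thus $g=O(|w|^4)$. If $g\not\equiv0$, its lowest homogeneous part is positive on an open cone. Along a ray in that cone, $D\ge c|w|$ and $Q\le C|w|^4$, contradicting $N<4$. So $g\equiv0$, and $(\mathrm L_2)$ holds. Then (3) gives $V\le CQ\le CD^2$. By (1) and Lemma 2.1(3), $D(\Phi(t))\le Ce^{-ct}D(\Phi(0))$.

### 3.3. The examples

Let $n\ge4$ and $N>4$. The potentials depend on the first four angles through

$$(s,x,y,z):=(\sin\phi_1,\sin\phi_2,\sin\phi_3,\sin\phi_4),\qquad\rho:=\sqrt{y^2+z^2}.$$

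These five functions are 1-Lipschitz. The zero set will be $\{\rho=0\}$.

Each potential has a valley of length about $\ell$, at distance about $\delta$ from the zero set. Crossing directly to the zero set costs a fixed multiple of $\delta^3$. The valley has a cheaper exit, but that exit passes at distance about $r\gg\delta$ from the zero set. The variable $s$ sets the scales.

Let $\nu\in(0,1)$ be an absolute constant, fixed after Lemma 3.6. The coefficients $\delta,r,\ell,a,b$ are nonnegative functions of $s$, and quotients are extended to $s=0$ by continuity. Set

$$Q_A:=F^2+G^2+a^2y^2+b^2z^2,\qquad F:=\rho^2-\delta y-rz,\qquad G:=xz-ry,$$

$$Q_B:=y^2\Big(y-\delta+\frac\delta r\,z\Big)^2+z^2\big(\xi(x)^2+z^2-r^2\big)^2+a^2y^2+b^2z^2.$$

For the analytic examples, fix a large integer $k$ and put

$$m:=\lceil\sigma k\rceil,\qquad j:=\max\{1,\lceil(3-N/2)k\rceil\},$$

$$\delta=s^{2k},\quad r=s^{2m},\quad\ell=s^{2j},\quad a=\nu\frac{\delta^2}\ell,\quad b=\nu\frac{\delta^3}{r^2}. \tag{4}$$

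For large $k$ we have $j<m<k$. Moreover,

$$\frac mk\to\sigma,\qquad\frac{3k-2j}k\to\lambda\qquad\text{as }k\to\infty. \tag{5}$$

**Example 1** ($4<N<6$). Take $Q=Q_A$ with the coefficients (4). The inequality $2\sigma>4-N/2$ is equivalent to $(N-2)(N-4)>0$. Hence $2m>k+j$ for large $k$, and in particular $b\ge a$.

**Example 2** ($N\ge6$). Take $Q=Q_B$ with $\xi(x)=x$ and the coefficients (4). Here $j=1$.

**Example 3** ($N>6$). Take $Q=Q_B$ with

$$\delta=e^{-1/s^2},\quad r=\delta^\sigma,\quad\ell=\tfrac12,\quad a^2=\nu^2\delta^{N-2}+\delta^2\sin^2(s^{-2}),\quad b=\nu\frac{\delta^3}{r^2}.$$

Let $\xi$ be smooth and nondecreasing, equal to $x$ for $x\le\frac18$ and constant for $x\ge\frac14$.

The first two examples are trigonometric polynomials. The third is $C^\infty$, because $\delta^2\sin^2(s^{-2})$ and all positive powers of $\delta$ extend smoothly to $s=0$. In all three,

$$0\le\delta\le r\le1,\qquad a^2\ge\nu^2\delta^{N-2},\qquad b^2\ge\nu^2r^{N-2}. \tag{6}$$

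For the coefficients (4), the last two inequalities follow from $j\ge(3-N/2)k$ and $m\ge\sigma k$.

**Lemma 3.5.** *In each example, $\mathscr Z=\{\rho=0\}$, $\rho\le D\le\frac\pi2\rho$, and $(\mathrm L_N)$ holds.*

The proof is in the Appendix.

We now let $s_0\to0^+$. In Example 3, we do so along the values with $s_0^{-2}\in\pi\mathbb N$. A subscript $0$ on a coefficient denotes its value at $s_0$, and $A\ll A'$ means $A/A'\to0$. In every example,

$$\delta_0\ll r_0\ll\ell_0,\qquad a_0\le\nu\delta_0^2/\ell_0.$$

In addition, $r_0^2\ll\delta_0\ell_0$ in Example 1, and $\delta_0\ll\ell_0^2$ in Examples 2 and 3.

Choose an initial datum $\Phi_0$ with $s=s_0$, $x=\ell_0$ and

$$(y,z)=\frac{\delta_0\ell_0+r_0^2}{\ell_0^2+r_0^2}\,(\ell_0,r_0)\quad\text{in Example 1},\qquad(y,z)=(\delta_0,0)\quad\text{in Examples 2 and 3}.$$

For small $s_0$, we have $\delta_0/2\le\rho(\Phi_0)\le2\delta_0$.

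**Lemma 3.6.** *There is an absolute constant $C_1$ such that $V(\Phi_0)\le C_1\nu\delta_0^3$ for all sufficiently small $s_0$.*

*Proof.* We apply Lemma 2.1(1) to a curve from $\Phi_0$ to $\mathscr Z$ on which $s=s_0$, and we drop the subscript $0$. On this curve $x,y,z\in[-\frac12,\frac12]$, so passing to the angles at most doubles lengths. The constants in this proof are absolute.

**Case 1: Example 1.** Follow the curve

$$(y,z)=\frac{\delta x+r^2}{x^2+r^2}\,(x,r)$$

as $x$ decreases from $\ell$ to $-r^2/\delta\in(-\ell,0)$. It ends on $\mathscr Z$, and $F=G=0$ along it. With $g=r/\sqrt{x^2+r^2}$, we have

$$\rho\le\delta+rg,\qquad|z|=\rho g,\qquad\Big|\frac{d(y,z)}{dx}\Big|=\frac{r\sqrt{\delta^2+r^2}}{x^2+r^2}\le\sqrt2.$$

Also $\int_{-\ell}^\ell g\,dx\le Cr\log(\ell/r)$ and $\int_{-\ell}^\ell g^2\,dx\le\pi r$. Since $\sqrt Q\le a\rho+b|z|$ on the curve,

$$V(\Phi_0)\le C\Big[a\delta\ell+br^2+(ar^2+b\delta r)\log\frac\ell r\Big]=C\nu\delta^3\Big[2+\Big(\frac{r^2}{\delta\ell}+\frac\delta r\Big)\log\frac\ell r\Big].$$

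The last bracket tends to $2$, because $r^2/(\delta\ell)$ and $\delta/r$ are positive powers of $s_0$.

**Case 2: Examples 2 and 3.** The curve has three pieces.

- Keep $(y,z)=(\delta,0)$ and decrease $x$ from $\ell$ to $r$.
- Follow the quarter circle $x^2+z^2=r^2$ from $(x,z)=(r,0)$ to $(0,r)$, with $y=\delta(1-z/r)$.
- Return along the same quarter circle with $y=0$.

This curve ends on $\mathscr Z$, and the first two terms of $Q_B$ vanish on it. On the first piece $\sqrt Q=a\delta$. The other two have length at most $Cr$, and on them $\sqrt Q\le a\delta+br$. Hence $V(\Phi_0)\le C(a\delta\ell+br^2)\le C\nu\delta^3$. ∎

Fix $\nu$ so that $C_1\nu<2^{-12}$, and set

$$B:=C_1\nu\delta_0^3.$$

The next lemma shows that every cheap path has to use the distant exit.

**Lemma 3.7.** *For all sufficiently small $s_0$, the following holds. Let $\Phi$ be an $H^1$ path on $[0,T]$ with*

$$\Phi(0)=\Phi_0,\qquad K_T(\Phi)\le2B,\qquad\rho(\Phi(T))\le\delta_0/16.$$

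*Then there is $t_*\le T$ such that*

$$\rho(\Phi(t_*))\ge\frac{r_0}8,\qquad x(\Phi(t_*))\le\frac{\ell_0}2,\qquad t_*\ge\frac{\ell_0^2}{16B}. \tag{7}$$

*Proof.* Put $h=\rho$ in Example 1 and $h=y$ in Examples 2 and 3. Let $T_0\le T$ be the first time at which $h=\delta_0/16$. On $[0,T_0]$,

$$h\ge\delta_0/16,\qquad\sqrt Q\ge ah\ge a\delta_0/16.$$

All lower bounds on costs in Steps 1–3 come from Lemma 2.1(2).

*Step 1.* **The scales stay fixed up to a factor 2.**

Let $J$ be the interval around $s_0$ on which $\delta_0/2\le\delta\le2\delta_0$. On $J$, we also have $r_0/2\le r\le2r_0$. We claim that $s\in J$ throughout $[0,T_0]$.

In Examples 1 and 2, $a\ge a_0/4$ on $J$, and the endpoints of $J$ lie at distance at least $cs_0$ from $s_0$. Leaving $J$ would cost at least

$$cs_0a_0\delta_0=c\nu\delta_0^3\,s_0/\ell_0\gg B,$$

since $\ell_0\le s_0^2$.

In Example 3, leaving $J$ requires crossing one of the two intervals on which $\frac12\log2\le|s^{-2}-s_0^{-2}|\le\log2$. Each has length at least $cs_0^3$, and $a\ge c\delta_0$ there. The cost would be at least $cs_0^3\delta_0^2\gg B$. This proves the claim. In particular, $\delta\le r/2$ on $[0,T_0]$.

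*Step 2.* **The exit in Example 1.**

We use the identity

$$zF+yG=(z-r)\rho^2+(x-\delta)yz. \tag{8}$$

Its left-hand side has absolute value at most $\rho\sqrt Q$. We claim that

$$\sqrt Q\ge\delta\rho/2\quad\text{if }x\ge0\text{ and }\rho\le\delta/2, \tag{9}$$

$$\sqrt Q\ge r\rho/4\quad\text{if }0\le x\le r\text{ and }\rho\le r/4. \tag{10}$$

For (9), if $yz\ge0$, then $|\delta y+rz|\ge\delta\rho$, so $|F|\ge\delta\rho-\rho^2\ge\delta\rho/2$. If $yz\le0$, the right-hand side of (8) is at most $(\delta-r)\rho^2\le-\delta\rho^2$. For (10), the right-hand side of (8) is at most $-\frac34r\rho^2+\frac12r\rho^2$.

By time $T_0$, the path has crossed the layer $\delta_0/16\le\rho\le\delta_0/8$. If $x\ge0$ throughout, (9) makes this crossing cost at least $2^{-10}\delta_0^3>2B$. So $x$ becomes negative by time $T_0$, and the path crosses the layer $0\le x\le r_0/2$.

If $\rho\le r_0/8$ throughout this second crossing, (10) makes it cost at least $cr_0^2\delta_0\gg B$. Hence, at some time $t_*$, we have $\rho\ge r_0/8$ and $x\le r_0/2\le\ell_0/2$.

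*Step 3.* **The exit in Examples 2 and 3.**

If $z\le r_0/4$ and $\delta_0/16\le y\le\delta_0/8$, then

$$\delta-\frac\delta rz-y\ge\frac\delta2-\frac{\delta_0}8\ge\frac{\delta_0}8,\qquad\text{so}\qquad\sqrt Q\ge\frac{\delta_0^2}{128}.$$

Crossing this layer in $y$ with $z\le r_0/4$ would cost at least $2^{-11}\delta_0^3>2B$. So $z$ exceeds $r_0/4$ by time $T_0$, and the path crosses the layer $r_0/8\le z\le r_0/4$.

Suppose that $x\ge\ell_0/2$ throughout this crossing. Then $\xi(x)\ge\ell_0/4$, and the second term of $Q_B$ gives $\sqrt Q\ge cr_0\ell_0^2$. The cost would be at least $cr_0^2\ell_0^2\gg B$. Hence, at some time $t_*$, we have $\rho\ge r_0/8$ and $x\le\ell_0/2$.

*Step 4.* **The exit time.**

By the Cauchy–Schwarz inequality, $(\ell_0/2)^2\le t_*\int_0^{t_*}|\dot\Phi|^2\le4Bt_*$. ∎

### 3.4. Proof of Propositions 1 and 2

*Step 1.* **The upper bounds.**

Suppose that $v(t)\le Ct^{-3/\lambda'}$ for some $\lambda'>0$. Lemma 2.1(3) says that $D\le CV^{\sigma/3}$. Together with Lemma 3.2, this gives

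$$D(\Phi(t))\le C\min\{1,\ D(\Phi(0))^\sigma,\ t^{-\sigma/\lambda'}\}.$$

Taking a weighted geometric mean, we obtain $E(\alpha,\beta)$ whenever $\alpha+\lambda'\beta\le\sigma$.

By Lemma 3.3, we may take $\lambda'=N-3$ for every smooth $Q$, and $\lambda'=\lambda$ for analytic $Q$. By Lemma 3.4, we may take any $\lambda'>N/2$ for smooth $Q$. This proves Proposition 1(1) and Proposition 2(1)–(2).

*Step 2.* **The analytic lower bound for $N>4$.**

Use Example 1 or 2, and let $\Phi$ be optimal from $\Phi_0$. Its cost is at most $B$, and $\liminf_{t\to\infty}\rho(\Phi(t))=0$. So Lemma 3.7 applies. If $E(\alpha,\beta)$ holds, then (7) gives

$$r_0\le C\delta_0^\alpha\big(\delta_0^3/\ell_0^2\big)^\beta$$

for all small $s_0$. This forces $m\ge\alpha k+\beta(3k-2j)$. If $\alpha+\lambda\beta>\sigma$, that inequality is false for large $k$, by (5).

*Step 3.* **The analytic lower bound for $N=4$.**

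Take $Q=\sin^4\phi_1$ and start at $\phi_1=\epsilon$, with $\epsilon$ small. The optimal cost is at most $C\epsilon^3$. By Cauchy–Schwarz, $D(\Phi(t))\ge\epsilon-\sqrt{2Ct\epsilon^3}$. Thus $D(\Phi(t))\ge\epsilon/2$ at $t=c/\epsilon$, and $E(\alpha,\beta)$ forces $\alpha+\beta\le1$. Since $\sigma=\lambda=1$, Proposition 1(2) is proved.

*Step 4.* **The smooth lower bound.**

In Example 3, let $\Phi$ be optimal from $\Phi_0$, and let $t_*$ be given by Lemma 3.7. The potential does not depend on $\phi_2$ in the region $x\ge\frac14$. By the Euler–Lagrange equation, $\dot\phi_2$ is therefore constant until $x$ first reaches $\frac14$. By (7), this happens no later than $t_*$. Moreover,

$$|\dot\phi_2(0)|\le\sqrt{2Q(\Phi_0)}=\sqrt2\,\nu\,\delta_0^{N/2}.$$

Since $x$ starts at $\frac12$, we obtain $t_*\ge c\delta_0^{-N/2}$. Thus $E(\alpha,\beta)$ implies $\delta_0^\sigma\le C\delta_0^{\alpha+N\beta/2}$ along a sequence $\delta_0\to0$. This forces $\alpha+\frac N2\beta\le\sigma$ and proves Proposition 2(3). ∎

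## 4. Reinforcement Learning and the rate of value iteration

Fix a time step $\tau>0$ and let $L=\max|\nabla Q|$. The algorithm of [4, §4] is

$$V_0:=\tfrac12D^2+\tfrac L2D,\qquad V_{i+1}(\theta):=\inf_{\Phi(0)=\theta}\big\{K_\tau(\Phi)+V_i(\Phi(\tau))\big\}.$$

Concatenating paths gives

$$V_i(\theta)=\inf_{\Phi(0)=\theta}\big\{K_{i\tau}(\Phi)+V_0(\Phi(i\tau))\big\}. \tag{11}$$

A segment to a nearest zero, traversed in unit time, shows that $V\le V_0$. Hence $V\le V_i$, as observed in [4].

**Proposition 3.** *Let $N\ge4$. Constants may now also depend on $\tau$.*

1. *In every dimension, if $Q$ is real analytic and satisfies $(\mathrm L_N)$, then $0\le V_i-V\le Ci^{-3/\lambda}$ for $i\ge1$.*
2. *If $n\ge4$ and $\kappa>3/\lambda$, there is a trigonometric polynomial with $(\mathrm L_N)$ such that $\sup(V_i-V)\ge ci^{-\kappa}$ for all large $i$.*

Thus $O(\varepsilon^{-\lambda/3})$ iterations give accuracy $\varepsilon$. In particular, $O(1/\varepsilon)$ iterations suffice for every analytic potential, compared with $O(\varepsilon^{-N^2})$ in [4].

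*Proof.* Put $T=i\tau$.

*Step 1.* **The upper bound.**

Take $p$ from Lemma 3.3(2), and let $\Phi$ be optimal from $\theta$. If $\theta\in\mathscr Z$, then $V_i(\theta)=0$, so assume otherwise. Let $\Lambda$ be the length of $\Phi$ after time $T/2$. Since $p>\frac12$, (1) gives

$$\Lambda=\int_{T/2}^\infty\frac{-\dot v}{\sqrt{2Q(\Phi)}}\,dt\le C\int_{T/2}^\infty(-\dot v)\,v^{-1/(2p)}\,dt\le Cv(T/2)^{1-1/(2p)}.$$

So this tail has finite length and ends on $\mathscr Z$.

Follow $\Phi$ until time $T/2$. Then traverse the tail as in Lemma 2.1(1), with $\eta=2\Lambda/T$, and stay at its endpoint. The new path is on $\mathscr Z$ at time $T$, and it costs at most $V(\theta)+\Lambda^2/T$. By (11) and Lemma 3.3(3),

$$V_i(\theta)-V(\theta)\le\frac{\Lambda^2}T\le CT^{-\frac{2p-1}{1-p}-1}=CT^{-\frac p{1-p}}.$$

Since $p/(1-p)\ge3/\lambda$, this proves (1).

*Step 2.* **The lower bound for $N>4$.**

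Use Example 1 or 2, with $k$ so large that $3k/(3k-2j)\le\kappa$. This is possible by (5). For large $i$, choose $s_0$ so that $\ell_0^2/(16B)=2T$.

Suppose that $V_i(\Phi_0)<2B$. By (11), some path from $\Phi_0$ satisfies $K_T(\Phi)<2B$ and $\frac12D(\Phi(T))^2<2B$. Then $\rho(\Phi(T))\le2\sqrt B\le\delta_0/16$. Lemma 3.7 gives $T\ge t_*\ge2T$, a contradiction. By Lemma 3.6,

$$V_i(\Phi_0)-V(\Phi_0)\ge B\ge cT^{-3k/(3k-2j)}.$$

*Step 3.* **The lower bound for $N=4$.**

Take $Q=\sin^4\phi_1$, start at $\phi_1=\epsilon$, and let $T\ge1$. Every path either ends with $D\ge\epsilon/2$, so that $V_0\ge\epsilon^2/8$, or has cost at least $\epsilon^2/(8T)$. Therefore $V_i-V\ge\epsilon^2/(8T)-C\epsilon^3$ at the initial point. Choosing $\epsilon=c/T$ with $c$ small gives $V_i-V\ge c'T^{-3}$. ∎

## 5. Conclusions and perspectives

For analytic potentials with $n\ge4$ and $N\ge4$, the optimal exponents have been found for the stability, decay and value iteration estimates of [4]. Apart from $N=4$, a single family of examples limits all three at once. Smooth and analytic potentials have the same stability and decay exponents up to $N=6$, and different decay exponents beyond it.

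Three questions are not settled here.

- For $n\le3$ and $N>4$ the upper bounds hold, but we have not determined the optimal exponents.
- For smooth potentials with $N>6$, the case $\alpha+\frac N2\beta=\sigma$, $\beta>0$, remains open.
- Better decay exponents may hold if the constant is allowed to depend on the trajectory.

## Appendix

### A. Proof of Lemma 3.4

We use the following fact from semialgebraic geometry [11, Chapter 4]. For all $n$ and $q$, there is $M$ with this property. If $\Pi$ is a polynomial of degree at most $q$ and $I\subset\mathbb R^n$ is a closed cube of side $h$, then $I\cap\{\Pi\le0\}$ has at most $M$ connected components. Any two points of one component can be joined inside it by a curve of length at most $Mh$.

Write $\lambda'=N(\frac12+\eta)$ with $\eta>0$.

*Step 1.* **The set $V(\{Q\le\epsilon\})$ has Lebesgue measure at most $C\epsilon^{1/2-\eta}$.**

Since $V$ is bounded, we may assume $\epsilon\le1$. Choose an integer $q\ge n/\eta$, and cover the torus by at most $Ch^{-n}$ cubes of side $h=\epsilon^{1/q}$. On each cube, a Taylor polynomial $\Pi$ of degree less than $q$ satisfies $|Q-\Pi|\le C_2\epsilon$.

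Within that cube, the set $\{\Pi\le(1+C_2)\epsilon\}$ contains $\{Q\le\epsilon\}$, and $Q\le(1+2C_2)\epsilon$ on it. By Lemma 2.1(1), $V$ oscillates by at most $Ch\sqrt\epsilon$ on each of its components. Summing over components and cubes gives the bound $Ch^{1-n}\sqrt\epsilon\le C\epsilon^{1/2-\eta}$.

*Step 2.* **Conclusion.**

Let $\Phi$ be optimal. While $\epsilon/2<Q(\Phi)\le\epsilon$, the monotone function $v$ decreases at rate greater than $\epsilon$ and takes values in $V(\{Q\le\epsilon\})$. So the total time spent in this range is at most $C\epsilon^{-1/2-\eta}$.

If $v(t)>0$, Lemma 3.3(1) gives $Q(\Phi)\ge cv(t)^{N/3}$ on $[0,t]$. Summing over dyadic values of $\epsilon$ above this level, we obtain

$$t\le Cv(t)^{-\frac N3(\frac12+\eta)}=Cv(t)^{-\lambda'/3}.\qquad∎$$

### B. Proof of Lemma 3.5

Each potential vanishes on $\{\rho=0\}$, and the distance to this set lies between $\rho$ and $\frac\pi2\rho$. It suffices to prove $Q\ge c\rho^N$ for $\rho>0$. We use (6) and $\rho\le\sqrt2$.

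**Case 1: $Q_A$.** Since $\rho^2=F+\delta y+rz$, one of $|F|$, $\delta|y|$, $r|z|$ is at least $\rho^2/3$. In the first case, $Q\ge\rho^4/9\ge c\rho^N$. In the second, $\rho\le3\delta$ and

$$Q\ge\nu^2\delta^{N-4}(\delta y)^2\ge c\rho^N.$$

The third case is the same, with $r,z,b$ in place of $\delta,y,a$.

**Case 2: $Q_B$.** If $|z|\le2r$, then $b^2z^2\ge c|z|^N$. If $|z|\ge2r$, the second term of $Q_B$ is at least $\frac9{16}z^6\ge c|z|^N$, because $N\ge6$. Thus $Q\ge c|z|^N$ everywhere.

This also gives $Q\ge c|y|^N$ when $|y|\le4|z|$. If $|y|\le4\delta$, then $a^2y^2\ge c|y|^N$. In the remaining case $|y-\delta+(\delta/r)z|\ge|y|/2$, so $Q\ge y^4/4\ge c|y|^N$. ∎
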